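# Omitted components and the homogeneous Markov property in dynamical statistical models

Claude

*Autonomous unpublished manuscript*

**Summary.** Commenges and Gégout-Petit (2007) suggest that a dynamical model which is not homogeneous Markov has left out some components. We ask when this is exactly true: which laws are, on a bounded period, marginals of a finite homogeneous Markov system with smooth coefficients and noisy components? For one continuous marker we give a necessary and sufficient condition, in terms of lower semi-continuity of the likelihood. When it holds, one omitted component is enough, and the system can be taken to be a gradient diffusion in the plane. For two markers, arbitrarily many omitted components may be needed. A multivariate non-homogeneous diffusion is such a marginal if and only if the curl of its drift does not depend on time. We show that a two-slope model for HIV load and a model with a fixed delay are not marginals, while absolutely continuous trends and delay kernels of bounded variation are reproduced exactly.

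*Keywords*: Delay equations; dynamical models; hidden Markov models; HIV; likelihood; stochastic realisation; time-homogeneity.

## 1 Introduction

Mechanistic models are usually homogeneous Markov, while the models fitted to longitudinal data often contain trends, time-varying coefficients and delays. Commenges and Gégout-Petit (2007) explain the difference through nested systems. A system has time-fixed attributes and a state in a class $\mathcal D$. Each of its finitely many components is a counting process or a continuous process with deterministic bracket, and the martingale parts are orthogonal and non-zero. Removing components preserves this class but not the homogeneous Markov property, so they read a failure of that property as a sign of omitted components. They do not ask whether such components can always be found. The two usual devices are not available in $\mathcal D$: adding time to the state gives a component without noise, and adding the past gives infinitely many components.

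The question belongs to stochastic realisation theory. Heller (1965) characterised the functions of finite Markov chains. A stationary Gaussian process with a spectral density has a finite linear realisation only when this density is rational (Lindquist and Picci, 2015). Rank conditions for non-linear systems driven by a given semi-martingale are studied by Veeravalli and Raginsky (2024). Delay equations have exact finite representations when the kernel is an exponential polynomial (MacDonald, 1978; Federico and Tankov, 2015). Other kernels are treated by approximation or with infinitely many variables (see also Loos and Klapp, 2019). The result closest to ours is Kingman's (1972) characterisation of the transition functions of countable homogeneous chains. It also involves lower semi-continuity and a lower bound, for a function of one time variable.

Our aim is to obtain a theorem of this kind for the whole law of a continuous process. The added components may be non-linear and have their own noises, and this changes the answer: no rank or rationality condition remains. For example, on a bounded period, one coordinate of a smooth diffusion with unit noise in any dimension has exactly the law of one coordinate of a planar gradient diffusion. To our knowledge neither the characterisation nor this reduction was known.

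Several ideas are borrowed. Exhausting a semi-continuous function by elementary minorants is in the spirit of Kingman's work. The integration by parts in Appendix A comes from robust filtering (Clark, 1978; Davis, 1980), where areas are known to matter for multivariate observations (Crisan et al., 2013).

In section 2 we define completions and regular laws. In section 3 we construct a completion of every regular law and deduce the characterisation for one marker. Section 4 deals with several markers and section 5 with descriptive models for HIV load.

## 2 Completions and regular laws

### 2.1 Notations

The period of observation is $[0,1]$. The observed process $X$ has $m$ continuous components, called markers. Its law $P$ is a probability on the space $\mathcal C$ of continuous paths $x:[0,1]\to\mathbb R^m$ with $x_0=0$. We write $y$ for a point of $\mathbb R^m$, $\|\cdot\|$ for any supremum norm and $\mathbb W$ for Wiener measure. "Smooth" means infinitely differentiable. For a smooth drift $b(t,y)$ we put

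$$L^b=\exp\Big\{\int_0^1 b(t,X_t)\cdot dX_t-\frac12\int_0^1|b(t,X_t)|^2dt\Big\}.$$

A smooth vector field $a(y)$ is *non-explosive* if the diffusion with generator $\mathcal G=\frac12\Delta+a\cdot\nabla$ has infinite lifetime from every starting point. We then write $P^a=L^a\,\mathbb W$ for its law when started at 0, and $\mathrm E^a$ for the expectation.

### 2.2 Smooth systems and completions

**Definition 1 (Smooth system)** *A smooth system consists of an attribute $A$, which is a random vector, and a state $(X,Z,N)$. Here $Z$ is continuous with values in $\mathbb R^p$, and $N=(N_i)$ is a finite family of counting processes without common jumps. On $[0,1]$, in the filtration generated by the attribute and the state,*

$$dX_t=f\,dt+dW_t,\qquad dZ_t=g\,dt+dB_t,\qquad dN_{it}=\alpha_i\,dt+dM_{it},\tag{1}$$

*where $(W,B)$ is a standard Brownian motion and the $M_i$ are local martingales. The coefficients $f,g,\alpha_i$ are measurable functions of $(A,t,X_t,Z_t,N_{t-})$, smooth in $(t,y,z)$. We have $X_0=0$ and $N_0=0$, and the law of $(A,Z_0)$ is arbitrary. Any of $A,Z,N$ may be absent.*

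**Definition 2 (Completion)** *A completion of $P$ is a smooth system whose coefficients do not depend on $t$ and in which $X$ has law $P$.*

**Remark 1.** In a homogeneous system a non-zero deterministic bracket is a multiple of $t$. The unit brackets in (1) are thus only a choice of scale.

Let $Q$ be the probability under which $(A,Z_0)$ keeps its law, $X$ and $Z-Z_0$ are Brownian motions, the $N_i$ are unit Poisson processes, and all these are independent. The law of the system has the density

$$D=\exp\Big\{\int f\cdot dX+\int g\cdot dZ-\int\Big[\frac{|f|^2+|g|^2}2+\sum_i(\alpha_i-1)\Big]dt\Big\}\prod_i\prod_{s:\Delta N_{is}=1}\alpha_i(s)\tag{2}$$

with respect to $Q$. This is Girsanov's theorem (Jacod and Shiryaev, 1987, chapter III), applied given $A$ up to the exit of the state from larger and larger bounded sets. Hence $dP/d\mathbb W=\mathrm E_Q[D\mid X]$.

We shall need a truncation. Let $\beta_j(A)$ be the maximum modulus of the coefficients and of their derivatives of order at most two, on the ball of radius $j$. Choose $c_j\ge1$ with $Q(\beta_j(A)>c_j)\le2^{-j}$, and put

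$$\Omega_k=\Big\{\beta_j(A)\le kc_j\text{ for all }j,\quad \|Z\|\le k,\quad \sum_iN_{i1}\le k\Big\}.$$

These events do not involve $X$. By the Borel–Cantelli lemma they increase to an event of probability one.

### 2.3 Regular laws

Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at 1, and let

$$d(x,x')=\int\big(|x_t-x'_t|\wedge1\big)\,\nu(dt).$$

Convergence for $d$ is convergence in measure together with convergence of the final value.

**Definition 3 (Regularity)** *A function $R:\mathcal C\to(0,\infty]$ is regular if it is lower semi-continuous for $d$ and $\inf R>0$. A law $P$ is regular if $P=R\,P^a$ for some regular $R$ and some smooth non-explosive $a$.*

**Remark 2.** Let $\chi(t,y)$ be measurable, continuous in $y$, and bounded below by a $\nu$-integrable function of $t$. By Fatou's lemma, $\exp\int\chi(t,x_t)\nu(dt)$ is regular.

The freedom to choose $a$ is used through the following result.

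**Lemma 1 (Confining drift)** *Let $a_0$ be a smooth vector field and $V$ a continuous function on $\mathbb R^m$. There are a smooth non-explosive $a$ and continuous functions $U,\tilde U$, with $U-V$ and $\tilde U-V$ bounded below, such that*

$$L^{a_0}/L^a=\exp\Big\{U(X_1)+\int_0^1\tilde U(X_t)\,dt\Big\}.\tag{3}$$

**Proof.** If $U$ is smooth, $U(0)=0$ and $a=a_0-\nabla U$, Itô's formula gives (3) with
$$\tilde U=\tfrac12|\nabla U|^2-\tfrac12\Delta U-a_0\cdot\nabla U.$$
Put $M(r)=4\{m+1+\sup_{|y|\le r+1}(|a_0|+|V|)\}$. Choose a smooth $\theta$ with $0<\theta(r)\le e^{-r}/M(r)$, and let $w(r)=1/\int_r^\infty\theta$. Then $w\ge M$ and $w'=\theta w^2\le w^2/2$.

Take $U(y)=\int_0^{|y|}w$ for $|y|\ge1$, extended smoothly with $U(0)=0$. For $r=|y|\ge1$ we have
$$U(y)\ge M(r-1)\ge V(y),\qquad \tilde U(y)\ge w(r)\{w(r)/4-m-|a_0(y)|\}\ge V(y).$$
Moreover $a(y)\cdot y\le0$ there, so $a$ is non-explosive. ∎

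## 3 Completion by one omitted component

In sections 3.1 to 3.3, $m$ is arbitrary and a smooth non-explosive $a$ is fixed. A noisy clock can imitate a non-homogeneous diffusion only approximately. We shall correct the error by further clocks, which are used with smaller and smaller probabilities. The error depends on the whole path, so we first show that path dependence can be obtained by mixing.

### 3.1 Exponential functionals

We call *exponential* a function on $\mathcal C$ of the form

$$e(x)=c\,\exp\Big\{-\int_0^1\varphi(t,x_t)\,dt-\psi(x_1)\Big\},$$

where $c>0$ and $\varphi,\psi$ are continuous with compact support in $[0,1]\times\mathbb R^m$ and $\mathbb R^m$. Exponentials are bounded and continuous for $d$, and their products are exponentials.

**Lemma 2 (Exponential minorants)** *If $R$ is regular and $\mathrm E^aR<\infty$, there is a finite sum $S$ of exponentials such that $S\le R$ everywhere and $\mathrm E^aS\ge\frac34\mathrm E^aR$.*

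**Proof.** Let $x'\in\mathcal C$ and $0<c<R(x')$. There is $\delta>0$ such that $R(x)>c$ when $d(x,x')<\delta$. If $c\exp(-k\delta)\le\inf R$, the exponential $c\exp\{-k\,d(x,x')\}$ is everywhere below $R$. Thus $R$ is the supremum of the exponentials below it, and of countably many of them because $\mathcal C$ is separable. By monotone convergence there are exponentials $e_1,\dots,e_I\le R$ and a measurable index $i(x)$ such that
$$\mathrm E^a e_{i(X)}(X)>\tfrac34\mathrm E^aR.$$

This inequality survives a change of $i(\cdot)$ on a set of small probability. We may therefore suppose that $i(x)=\iota(j_1,\dots,j_r)$, where $s_1,\dots,s_r$ are fixed times and $j_l$ is the cell containing $x_{s_l}$ in a finite Borel partition of $\mathbb R^m$ with one unbounded cell. Approximate the indicators of the cells in $L^1$ for the laws of the $X_{s_l}$. We obtain strictly positive continuous functions $g_j$, constant outside a compact set and with sum 1, such that

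$$\mathrm E^a\sum_{j_1,\dots,j_r}e_{\iota(j_1,\dots,j_r)}(X)\prod_l g_{j_l}(X_{s_l})>\tfrac34\mathrm E^aR.\tag{4}$$

Let $w_l$ be a continuous probability density on $[0,1]$ and consider the geometric means

$$G_{jl}(x)=\exp\int_0^1w_l(t)\log g_j(x_t)\,dt.$$

They are exponentials, and Jensen's inequality gives $\sum_jG_{jl}\le1$. Hence
$$S=\sum_{j_1,\dots,j_r} e_{\iota(j_1,\dots,j_r)}\prod_lG_{j_ll}$$
is a sum of exponentials with $S\le R$. As the support of $w_l$ shrinks to $s_l$, $G_{jl}(x)$ tends boundedly to $g_j(x_{s_l})$. The result follows from (4). ∎

For $\phi$ smooth with compact support in $\mathbb R\times\mathbb R^m$, define

$$u(s,y)=\mathrm E^a_y\exp\Big\{-\int_0^\infty\phi(s+t,X_t)\,dt\Big\},\qquad e_\phi(x)=\frac{u(1,x_1)}{u(0,0)}\exp\Big\{-\int_0^1\phi(t,x_t)\,dt\Big\},$$

where $\mathrm E^a_y$ refers to the diffusion started at $y$. The functions $u$ and $1/u$ are bounded. So are $\partial_su$ and $\partial_s^2u$, by differentiation under the expectation. By the Feynman–Kac formula and interior parabolic regularity, $u$ is smooth and $(\partial_s+\mathcal G)u=\phi u$. In particular $\mathcal Gu$ is bounded. By Girsanov's theorem, $e_\phi P^a$ is the law of the diffusion with smooth drift $a(y)+\nabla\log u(t,y)$.

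**Lemma 3 (Non-homogeneous diffusions)** *Every exponential is a uniform limit on $\mathcal C$ of functions $c\,e_\phi$ with $c>0$.*

**Proof.** By a first uniform approximation we may suppose that $\varphi$ and $\psi$ are smooth and that $\varphi$ has compact support in $(0,1)\times\mathbb R^m$. Take $\phi(t,y)=\varphi(t,y)+w(t)\psi(y)$, where $w$ is a smooth probability density supported in $(1,1+\delta)$. For $t\le\delta$, Itô's formula gives
$$\mathrm E^a_y|\psi(X_t)-\psi(y)|\le\delta\|\mathcal G\psi\|+\sqrt\delta\,\|\nabla\psi\|.$$
Hence $u(1,\cdot)\to\exp(-\psi)$ uniformly as $\delta\to0$. ∎

### 3.2 Noisy clocks

The completion will have no attribute and no counting component. It will be of the form

$$dX_t=\{a(X_t)+\nabla_y\log v(X_t,Z_t)\}\,dt+dW_t,\qquad dZ_t=\partial_z\log v(X_t,Z_t)\,dt+dB_t,\tag{5}$$

with $Z$ real-valued.

**Definition 4 (Module)** *A module is a pair $(v,\mu)$, where $v$ is a smooth positive function on $\mathbb R^m\times\mathbb R$ and $\mu$ is a finite measure on $\mathbb R$, such that:*

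- *$v$, $1/v$ and $q_v=(\mathcal Gv+\frac12\partial_z^2v)/v$ are bounded;*
- *$v=1$ and $\mu=0$ for $z$ outside a bounded interval, called a base of the module.*

To a module we associate the function

$$\ell_{v,\mu}(x)=\int\mu(dz)\,\mathrm E\Big[\frac{v(x_1,z+B_1)}{v(0,z)}\exp\Big\{-\int_0^1q_v(x_t,z+B_t)\,dt\Big\}\Big].\tag{6}$$

It is bounded and, by dominated convergence, continuous for $d$. When $x$ has law $P^a$ and is independent of $B$, the variable in brackets is the final value of a bounded martingale starting from 1. Girsanov's theorem then shows that (5) does not explode, and that $X$ has distribution $\ell_{v,\mu}P^a$ when $Z_0$ has distribution $\mu$. In particular $\mathrm E^a\ell_{v,\mu}=\mu(\mathbb R)$.

**Lemma 4 (Adding clocks)** *Let $(v,\mu)$ be a module, $S$ a finite sum of exponentials, $\varepsilon>0$ and $z_*\in\mathbb R$. There is a module $(v',\mu')$ which coincides with $(v,\mu)$ on $\{z\le z_*\}$ and satisfies*
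$$\|\ell_{v',\mu'}-\ell_{v,\mu}-S\|\le\varepsilon.$$

**Proof.** By induction and Lemma 3 it is enough to treat $S=c\,e_\phi$. Let $\eta:\mathbb R\to[0,1]$ be smooth, with compact support, and equal to 1 on $[-1,2]$. Put $\zeta(s)=s\eta(s)$ and $\tilde u(s,y)=1+\eta(s)\{u(s,y)-1\}$. For $\rho\ge1$ let

$$v^\rho(y,z)=\exp\{\rho^2\zeta(z/\rho)\}\,\tilde u(z/\rho,y).$$

Then $(v^\rho,c\delta_0)$ is a module. In (6), Girsanov's theorem turns the first factor of $v^\rho$ into a drift, which gives

$$\ell_{v^\rho,c\delta_0}(x)=c\,\mathrm E\Big[\frac{\tilde u(\tau_1,x_1)}{u(0,0)}\exp\Big\{-\int_0^1\tilde q(\tau_t,x_t)\,dt\Big\}\Big],$$

where

$$d\tau_t=\zeta'(\tau_t)\,dt+\rho^{-1}dB_t,\quad\tau_0=0,\qquad \tilde q=\frac{\mathcal G\tilde u+\zeta'\partial_s\tilde u+\frac1{2\rho^2}\partial_s^2\tilde u}{\tilde u}.$$

The function $\tilde q$ is bounded uniformly in $\rho$. For $s\in[-1,2]$ it equals $\phi+O(\rho^{-2})$, uniformly in $y$. On $\{\|B\|\le\rho\}$ we have $\tau_t=t+B_t/\rho\in[-1,2]$. Since $u$ and $\phi$ are Lipschitz in $s$ uniformly in $y$, it follows that $\ell_{v^\rho,c\delta_0}\to c\,e_\phi$ uniformly. Fix $\rho$ so that the error is at most $\varepsilon/2$.

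Now translate this module along the $z$-axis, which does not change (6), until its base lies to the right of $z_*$ and of the base of $(v,\mu)$. Multiply the two functions and add the two measures. The result is a module $(v',\mu')$, and $q_{v'}$ is the sum of the two functions $q$. The variable in brackets in (6) is bounded uniformly in $x$ and in the translation. It is the same as for the module whose base contains $z$, unless $\|B\|$ reaches the distance between the two bases. Taking this distance large gives the result. ∎

### 3.3 Exact completion

**Theorem 1 (Completion of regular laws)** *Let $P=R\,P^a$ with $R$ regular.*

*(a) There are a smooth positive $v$ and a law $\mu$ for $Z_0$ such that (5) is a completion of $P$.*

*(b) $P$ is a countable mixture of laws of diffusions $dX_t=b_n(t,X_t)\,dt+dW_t$ with smooth drifts.*

**Proof.** We construct modules $(v_n,\mu_n)$ such that, with $\ell_n=\ell_{v_n,\mu_n}$, the remainder $R_n=R-\ell_n$ is regular. Start from $v_0=1$ and $\mu_0=0$.

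At step $n$, let $S_n$ be given by Lemma 2 for $R_n$. Choose $z_n$ to the right of the base of $(v_n,\mu_n)$, with $z_n\ge z_{n-1}+n$ if $n\ge1$. Lemma 4, with $z_*=z_n+n$, gives a module $(v_{n+1},\mu_{n+1})$ such that

$$\|\ell_{n+1}-\ell_n-\tfrac23S_n\|\le\tfrac14\inf R_n.$$

Then $R_{n+1}$ is lower semi-continuous, and

$$R_{n+1}\ge\tfrac1{12}R_n,\qquad \mathrm E^aR_{n+1}\le\tfrac34\mathrm E^aR_n.$$

So the construction continues, and $\ell_nP^a\to P$ in total variation.

All later modules coincide with $(v_n,\mu_n)$ on $\{z\le z_n+n\}$. They therefore define a smooth positive $v$ and a measure $\mu$, of mass $\lim\mathrm E^a\ell_n=1$. Solve (5) for $v$ and for each $v_n$, with the same Brownian motions and the same $Z_0$ of law $\mu$.

In the $n$th system, $Z$ has no drift in $[z_n,z_n+n]$. It thus stays below $z_n+n$ on the event
$$\{Z_0\le z_n,\ \|B\|<n/2\},$$
and on this event the $n$th solution is also the solution for $v$. The probability of the event tends to 1, so the system for $v$ does not explode on $[0,1]$. In the $n$th system, the distribution of $X$ on $\{Z_0\le z_n\}$ is $\ell_nP^a$. Letting $n\to\infty$ proves (a).

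For (b), run the same induction with finite sums of functions $c\,e_\phi$ in place of the $\ell_n$, using Lemma 3 in place of Lemma 4. This gives $R=\sum_nc_ne_{\phi_n}$ almost surely, with $\sum_n c_n=1$. ∎

### 3.4 The case of one marker

**Lemma 5 (Necessity of regularity)** *If $m=1$, the law of $X$ in any smooth system, homogeneous or not, is regular.*

The proof is given in Appendix A. We obtain the main result.

**Theorem 2 (Characterisation for one marker)** *For $m=1$ the following are equivalent:*

*(i) $P$ has a completion;*

*(ii) $P$ is regular;*

*(iii) $P$ is the law of $X$ in a planar gradient diffusion*
$$d(X_t,Z_t)=\nabla H(X_t,Z_t)\,dt+d(W_t,B_t),$$
*with $H$ smooth and $Z_0$ random;*

*(iv) $P$ is the law of a latent class model $dX_t=b_A(t,X_t)\,dt+dW_t$, with an integer attribute $A$ and smooth drifts $b_n$.*

**Proof.** By Lemma 5, each of (i) and (iv) implies (ii). By Theorem 1, (ii) implies (iv), and also (iii) with $H(y,z)=\int_0^ya+\log v(y,z)$. Finally (iii) is a case of (i). ∎

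**Remark 3.** The equivalence of (i) and (iv) says that, for one marker, mechanistic models and smooth descriptive models with a random effect generate exactly the same laws. By (iii), even complete knowledge of such a law cannot show that more than one component has been omitted.

## 4 Several markers

For $m\ge2$ the drift need not be a gradient. For a smooth system we define the random field $\kappa_s(y)=\operatorname{curl}f(A,s,y,Z_s,N_s)$, where $\operatorname{curl}f$ is the matrix with entries $\partial_{y_j}f_k-\partial_{y_k}f_j$. We call a smooth system *simple* if it has no attribute and no counting component, $g=0$, and $f(t,y,z)$ is bounded when $y$ stays in a bounded set.

**Lemma 6 (Law of the curl)** *If a smooth system gives $X$ the same law as a simple system, then $(\kappa_s(y):0<s<1,\ y\in\mathbb R^m)$ has the same finite-dimensional distributions in both.*

The proof is given in Appendix B.

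**Theorem 3 (Non-homogeneous Markov models)** *Let $P$ be the law of a diffusion $dX_t=b(t,X_t)\,dt+dW_t$ in $\mathbb R^m$, with $b$ smooth and no explosion on $[0,1]$. Then $P$ has a completion if and only if $\operatorname{curl}b(t,y)$ does not depend on $t$. In that case one omitted component is enough.*

**Proof.** If the condition holds, then $b=a_0+\nabla_y\Phi$, with $a_0=b(0,\cdot)$ and $\Phi(t,y)$ smooth. By Itô's formula,

$$L^b/L^{a_0}=\exp\Big\{\Phi(1,X_1)-\Phi(0,0)-\int_0^1c(t,X_t)\,dt\Big\},$$

where $c=\partial_t\Phi+\frac12\Delta\Phi+a_0\cdot\nabla\Phi+\frac12|\nabla\Phi|^2$. Apply Lemma 1 with $V=|\Phi(1,\cdot)|+\max_t|c(t,\cdot)|$. By Remark 2, $L^b/L^a$ is regular, and Theorem 1 applies.

Conversely, the diffusion is itself a simple system. By Lemma 6, any completion satisfies $\kappa_s(y)=\operatorname{curl}b(s,y)$ almost surely, for each $s\in(0,1)$ and each $y$. Since $D>0$ on the event that $N$ does not jump, this equality holds $Q$-almost surely on that event. Under $Q$, given $A$ and that event, $Z_s$ has a positive density. By continuity, for almost every $A$,
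$$\operatorname{curl}f(A,y,z,0)=\operatorname{curl}b(s,y)\quad\text{for all }z.$$
The left side does not involve $s$. ∎

**Example: a time-varying influence.** Let $dX_{1t}=dW_{1t}$ and $dX_{2t}=\{\gamma(t)+\beta(t)X_{1t}\}dt+dW_{2t}$, with $\gamma,\beta$ smooth. There is a completion if and only if $\beta$ is constant. Omitted components can account for any such baseline $\gamma$, but not for a deterministic variation in the strength of the direct influence.

**Theorem 4 (Number of omitted components)** *Let $Z$ be a Brownian motion in $\mathbb R^p$, independent of $W$, and let $P$ be the law of $(X_1,X_2)$ in*

$$dX_{1t}=dW_{1t},\qquad dX_{2t}=\sum_{i=1}^p(X_{1t})^i\arctan(Z_{it})\,dt+dW_{2t}.$$

*Every completion of $P$ has at least $p$ omitted continuous components, whatever its attribute and its counting components.*

**Proof.** The system is simple, and the $(1,2)$ entry of $\kappa_s(y)$ is $\sum_i i\,y_1^{i-1}\arctan Z_{is}$. Let $Y_s$ be the vector of its values at $p$ points with distinct first coordinates. It is an invertible linear image of $(\arctan Z_{is})_i$, so the derivative of its continuous bracket has rank $p$.

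In a completion with omitted components $(Z',N')$, the corresponding vector is a function of $(A,Z'_s,N'_s)$ which is smooth in $Z'_s$. By Itô's formula, the derivative of its continuous bracket has rank at most $\dim Z'$. Both processes are càdlàg, and by Lemma 6 they have the same law on $(0,1)$. Hence $\dim Z'\ge p$. ∎

Thus the reduction in Theorem 2 fails for two markers. For general path-dependent laws with $m\ge2$, regularity is sufficient but not necessary, and we do not have a characterisation.

## 5 Descriptive models for HIV load

We return to $m=1$. We think of $X$ as the change from baseline of the viral load, suitably transformed and scaled. A random baseline can be included in the attribute. The following consequence of Theorem 2 applies to any version of the likelihood.

**Lemma 7 (Perturbation test)** *Suppose that $P=L\,\mathbb W$ has a completion. Let $h^n$ be smooth functions with compact support in $(0,1)$, uniformly bounded and tending to 0 in measure. Then, $\mathbb W$-almost surely,*
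$$\liminf_n L(X+h^n)/L(X)\ge1.$$

**Proof.** The shifts preserve $\mathbb W$-null sets, so we may use the version $L=R\,L^a$, with
$$L^a(x)=\exp\Big\{\int_0^{x_1}a-\frac12\int_0^1(a'+a^2)(x_t)\,dt\Big\}.$$
Then $L^a(x+h^n)\to L^a(x)$ and $\liminf R(x+h^n)\ge R(x)$, while $0<L(X)<\infty$ almost surely. ∎

### 5.1 Trends and changes of slope

**Proposition 1 (Trends)** *For $b\in L^2[0,1]$, the model $dX_t=b(t)\,dt+dW_t$ has a completion if and only if $b$ is almost everywhere equal to an absolutely continuous function on $[0,1]$.*

**Proof.** Here $L(X+h)/L(X)=\exp\int b\,dh$. If there is a completion, Lemma 7 applied to $\pm h^n$ gives $\int b\,dh^n\to0$. Taking sequences which tend to 0 uniformly shows that the distributional derivative of $b$ is a finite signed measure on $(0,1)$. Taking sequences which tend pointwise to the indicator of a compact null set shows that this measure is absolutely continuous.

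Conversely, if $b$ is absolutely continuous, then
$$\log L=b(1)X_1-\int_0^1b'(t)X_t\,dt+\text{constant}.$$
By de la Vallée Poussin's theorem there is a non-negative convex superlinear $\Theta$ with $\int\Theta(|b'|)<\infty$. Its conjugate $\Theta^*$ is finite and continuous, and $|b'(t)y|\le\Theta(|b'(t)|)+\Theta^*(|y|)$. Apply Lemma 1 with $a_0=0$ and $V(y)=\Theta^*(|y|)+|b(1)y|$. By Remark 2, $P$ is regular. ∎

The next model is the two-slope model considered in section 5.2 of Commenges and Gégout-Petit (2007).

**Proposition 2 (Two slopes)** *Let $0<t_*<1$, and let the slopes $(\beta_1,\beta_2)$ be random and independent of $W$. The model*
$$dX_t=(\beta_11_{\{t\le t_*\}}+\beta_21_{\{t>t_*\}})\,dt+dW_t$$
*has a completion if and only if $\beta_1=\beta_2$ almost surely.*

**Proof.** If the slopes are equal, take their common value as attribute. In general $L=\Lambda(X_{t_*},X_1)$, with the continuous function

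$$\Lambda(y,w)=\mathrm E\exp\{(\beta_1-\beta_2)y+\beta_2w-\tfrac12\beta_1^2t_*-\tfrac12\beta_2^2(1-t_*)\}.$$

Apply Lemma 7 to narrowing bumps of height $c$ at $t_*$. It gives $\Lambda(y+c,w)\ge\Lambda(y,w)$ for all $y,w$ and all real $c$, so $\Lambda$ is constant in $y$. But $\Lambda$ is strictly convex in $y$ unless $\beta_1=\beta_2$ almost surely. ∎

**Remark 4.** The bounded period is essential. The trend $b(t)=\sin t$ has a completion on every bounded period but none on $[0,\infty)$. Indeed, in such a completion the distributions of $(A,X_s,Z_s)$ on $\{N_s=0\}$ would be equivalent for all $s>0$, by (2). By homogeneity, the laws of $X_{s+\cdot}-X_s$ for two values of $s$ could not be mutually singular. They are singular for $s=\pi$ and $s=2\pi$, by the Cameron–Martin theorem.

### 5.2 Delays

The production of virus by an infected cell has been modelled with a fixed delay (Herz et al., 1996) and with a distributed delay (Mittler et al., 1998). The simplest stochastic equations of these two types behave differently.

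**Proposition 3 (Delays)**

*(a) If $\beta\ne0$ and $0<\delta<1$, the model $dX_t=\beta X_{(t-\delta)^+}\,dt+dW_t$ has no completion.*

*(b) If $k$ has bounded variation on $[0,1]$, the model $dX_t=\{\int_0^tk(s)X_{t-s}\,ds\}\,dt+dW_t$ has a completion by a planar gradient diffusion.*

**Proof.** (a) Let $\chi\ne0$ be smooth with compact support in $(0,\min(\delta,1-\delta))$, and put

$$h^n_t=n^{-1/2}\{\chi(t)\cos nt\pm\chi(t-\delta)\sin n(t-\delta)\}.$$

Then $\|h^n\|\to0$, while $\int_\delta^1h^n_{t-\delta}\,dh^n_t\to\pm\frac12\int\chi^2$. The cross terms
$$\int_\delta^1h^n_{t-\delta}\,dX_t\qquad\text{and}\qquad\int_\delta^1X_{t-\delta}\,dh^n_t=-\int_0^{1-\delta}h^n_{t+\delta}\,dX_t$$
tend to 0 in $L^2(\mathbb W)$. Hence $L(X+h^n)/L(X)\to\exp(\pm\frac\beta2\int\chi^2)$ in probability. One of the two signs contradicts Lemma 7.

(b) Write $k(s)=\pi([0,s])$ almost everywhere, with $\pi$ a finite signed measure. Along a path $x$ the drift $b_t$ has derivative $b'_t=\int_{[0,t]}x_{t-s}\,\pi(ds)$. Therefore

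$$\log L(x)=b_1x_1-\int_0^1b'_tx_t\,dt-\frac12\int_0^1b_t^2\,dt$$

is a bounded quadratic form on $L^2(\nu)$. Apply Lemma 1 with $a_0=0$ and $V(y)=y^4$. Then $R=L/L^a$ satisfies
$$\log R(x)\ge\int x^4\,d\nu-C\int x^2\,d\nu-C$$
for a constant $C$, so $\inf R>0$. If $d(x^n,x)\to0$ and $R(x^n)$ is bounded, then $x^n$ is bounded in $L^4(\nu)$ and hence converges in $L^2(\nu)$. Thus $L(x^n)\to L(x)$, and Remark 2 applied to (3) gives $\liminf R(x^n)\ge R(x)$. So $R$ is regular and Theorem 2 applies. ∎

**Remark 5.** The negative results concern exact equality of laws. Bounded $d$-continuous functions are dense in $L^1(\mathbb W)$. By Theorem 1, every $P\ll\mathbb W$ is therefore a limit in total variation of laws which have a completion.

## Appendix A: Proof of Lemma 5

Since $m=1$, we can define $F(A,t,y,z,n)=\int_0^yf(A,t,y',z,n)\,dy'$. We leave the arguments $A,Z,N$ implicit. Itô's formula for $F$ removes the integral with respect to $X$ from (2). We obtain $D=D(X)$, where for a fixed path $x$

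$$D(x)=\Pi(x)\exp\Big\{F(1,x_1)+\int_0^1\sigma(t,x_t)\cdot dZ_t-\int_0^1c(t,x_t)\,dt\Big\},$$

$$\sigma=g-\nabla_zF,\qquad c=\partial_tF+\tfrac12\Delta_{y,z}F+\tfrac12(f^2+|g|^2)+\sum_i(\alpha_i-1).$$

Here $\Pi(x)$ is the product, over the jumps of $N$, of the factors $\alpha_i\exp\{F|_{N_{s-}}-F|_{N_s}\}$ evaluated at $(s,x_s)$. Under $Q$, $X$ is independent of $(A,Z,N)$. So $x\mapsto\mathrm E_QD(x)$ is a version of $dP/d\mathbb W$.

There is a continuous $V_k\ge0$ such that $|F|+|\sigma|^2+|c|\le V_k(y)$ whenever $(A,z,n)$ satisfies the constraints defining $\Omega_k$. Put
$$V(y)=\sum_{k\ge1}(|y|-k)^+V_k(y).$$
This function is continuous, and $V-jV_k$ is bounded below for all $j,k$. Apply Lemma 1 with this $V$ and $a_0=0$. Then $P=R\,P^a$, with

$$R(x)=\mathrm E_Q\tilde D(x),\qquad\tilde D(x)=D(x)\exp\Big\{U(x_1)+\int_0^1\tilde U(x_t)\,dt\Big\}.$$

*An estimate.* For a Borel set $I\subset[0,1]$ of measure $|I|$, put

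$$J(x,I)=\int_I\sigma(t,x_t)\cdot dZ_t+\int_I\{\tilde U(x_t)-c(t,x_t)\}\,dt.$$

There are constants $C_{jk}$ with $\tilde U-V_k\ge jV_k-C_{jk}$. Let $w=\int_IV_k(x_t)\,dt$. On $\Omega_k$ the second integral is at least $jw-C_{jk}|I|$. On the same event, the first coincides with a stochastic integral of variance at most $w$, obtained by truncating the integrand. By Chebyshev's inequality, for all $\varepsilon>0$,

$$Q\big(\Omega_k\cap\{J(x,I)<-\varepsilon-C_{jk}|I|\}\big)\le\frac{w}{(\varepsilon+jw)^2}\le\frac1{4j\varepsilon}.\tag{7}$$

*Lower bound.* Fix $k$ such that the event "$\Omega_k$ holds and $N$ does not jump" has probability $\pi>0$ under $Q$. On this event $\Pi=1$, and $F(1,x_1)+U(x_1)$ is bounded below uniformly in $x$. Use (7) with $I=[0,1]$, $\varepsilon=1$ and $j\ge1/(2\pi)$. With probability at least $\pi/2$, $\tilde D(x)$ exceeds a positive constant which does not depend on $x$. Hence $\inf R>0$.

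*Lower semi-continuity.* Let $d(x^n,x)\to0$. Passing to a subsequence which realises $\liminf R(x^n)$, we may suppose that $x^n_t\to x_t$ for almost every $t$. Let $I_n=\{t:|x^n_t|>\|x\|+1\}$, so that $|I_n|\to0$, and write
$$\tilde D(x^n)=\tilde D_n\exp J(x^n,I_n).$$

The integrals in $\tilde D_n$ involve only bounded values of $x^n$. They converge in probability, by ordinary and stochastic dominated convergence. We also have $x^n_1\to x_1$. Finally $\Pi(x^n)\to\Pi(x)$ almost surely, because the jump times avoid any fixed null set. Thus $\tilde D_n\to\tilde D(x)$ in probability.

Since $j$ and $k$ are arbitrary in (7), the negative part of $J(x^n,I_n)$ tends to 0 in probability. Fatou's lemma gives $\liminf R(x^n)\ge R(x)$. ∎

## Appendix B: Proof of Lemma 6

Fix times $0<s_1<\dots<s_r<1$ and piecewise $C^1$ loops $\gamma_l:[0,1]\to\mathbb R^m$ based at 0. Define the circulation

$$K=\sum_l\oint_{\gamma_l}f(A,s_l,X_{s_l}+y,Z_{s_l},N_{s_l})\cdot dy.$$

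Quantities relating to the simple system carry a prime. For $\theta\in\mathbb Z$ put

$$M_k(\theta)=\mathrm E_Q[De^{\theta K}1_{\Omega_k}\mid X],\qquad M'(\theta)=\mathrm E_{Q'}[D'e^{\theta K'}\mid X].$$

These are almost surely finite random variables on $(\mathcal C,\mathbb W)$. Let $M(\theta)$ be the increasing limit of $M_k(\theta)$. By hypothesis $M(0)=M'(0)$. We shall show that $M(1)=M'(1)$.

*Inserting fast loops.* For large $n$, let $h^n_t=\gamma_l(n(t-s_l))$ on $[s_l,s_l+1/n]$, and $h^n_t=0$ elsewhere. Let $T_n$ denote the substitution of $X+h^n$ for $X$. By the Cameron–Martin theorem, $T_n$ preserves almost sure inequalities. It commutes with $\mathrm E_Q[\,\cdot\mid X]$, and it leaves $\Omega_k$ and $K$ unchanged.

In (2), the substitution creates the term $\int f(t,X_t+h^n_t)\cdot dh^n_t$, which tends to $K$ by right-continuity of the state. All other terms tend in probability to their original values. Hence $T_nD\to De^K$ in probability.

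On $\Omega_k\cap\{\|X\|\le\rho\}$, the coefficients along the shifted path, the number of jumps and the variation of $h^n$ are bounded independently of $n$. On this event $K$ is therefore bounded, and $T_nD$ is bounded in $L^2(Q)$. It follows that, in $\mathbb W$-probability,

$$T_nM_k(\theta)\to M_k(\theta+1),\qquad T_nM'(\theta)\to M'(\theta+1).$$

No truncation by $\Omega_k$ is needed for the simple system. Running the loops backwards gives $\theta-1$ in place of $\theta+1$. Consequently any almost sure non-strict polynomial inequality between the differences
$$r_k(\theta)=M'(\theta)-M_k(\theta)$$
remains true when all arguments are shifted by the same integer.

*Removing the truncation.* We have $r_k(0)=\mathrm E_Q[D1_{\Omega_k^c}\mid X]\ge0$, and hence $r_k(\theta)\ge0$ for all $\theta$. Letting $k\to\infty$ gives $M(\theta)\le M'(\theta)$. Therefore

$$r_k(\theta)\ge\mathrm E_Q[De^{\theta K}1_{\Omega_k^c}\mid X],$$

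with equality at $\theta=0$. The Cauchy–Schwarz inequality gives $r_k(0)^2\le r_k(-1)r_k(1)$. After a shift,

$$r_k(1)^2\le r_k(0)\,r_k(2)\le r_k(0)\,M'(2).$$

The right side tends to 0 almost surely as $k\to\infty$, so $M(1)=M'(1)$. After division by $M(0)$, this says that $e^K$ has the same conditional expectation given $X$ in the two systems.

*Conclusion.* By concatenating loops, any combination of circulations $K_1,\dots,K_J$ with non-negative integer coefficients is again a circulation. Given $X$, the vector $(e^{K_1},\dots,e^{K_J})$ thus has the same mixed moments in both systems. It is bounded given $X$ in the simple system, so the two conditional laws are equal.

Apply this to the countable family of loops which follow a segment to a rational point, go round a coordinate square of rational side, and return along the segment. By Stokes' formula and continuity, the field $\kappa_s(\cdot)$ is a fixed measurable function of $X_s$ and of these circulations at time $s$. Its finite-dimensional distributions are therefore the same in both systems. ∎
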